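\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode,hyperref}
\newcommand{\simple}{\textsc{Simple}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Certified reconstruction of geometric random graphs takes $\Theta(n\log^{3/2}n)$ distance queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm that learns a hidden graph from distance queries is \emph{certifying} if it stops only when the answers leave a single possibility. Stegehuis and Weedage showed that the \simple algorithm does this for geometric random graphs with radius $r\sim n^k$, $k\ge 3/20$, using about as many queries as there are edges. We determine how many queries are needed, for all $0<k<1/2$. If nothing is promised about the hidden graph, the answer is $(1+o(1))|E|$. If it is promised to be a geometric graph with radius $r$, the answer is $\Theta(n\log^{3/2}n)$. The lower bound holds even for verifying a graph that is known in advance, although $O(n\log n)$ bits describe that graph. The exponent $3/2$ is geometric. Every realization of the graph agrees locally with the true positions up to an isometry and an error $O(\log^{3/2}(n)/r)$, and errors of this order do occur.
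\end{abstract}

\section{Introduction}
How many distances must be measured before a spatial network is known with certainty? In the \emph{graph reconstruction problem} the nodes are given and the edges are hidden, and an oracle reports the graph distance between any two chosen nodes. The standard motivation is mapping a communication network from hop counts. When such a map is used to detect faults, a likely answer is not enough, because the measurements should exclude every other admissible network.

Stegehuis and Weedage \cite{SW} analysed the \simple algorithm of Mathieu and Zhou \cite{MZ} on geometric random graphs (GRGs) with connection radius $r\sim n^k$. They obtained $\tilde O(n^{2k+1})$ queries for $3/20\le k<1/2$ and $\tilde O(n^{3/2-4k/3})$ queries for smaller $k$. They call the first bound almost edge-optimal, since the graph has $\Theta(n^{2k+1})$ edges. Geometry enters their analysis, but the algorithm itself never uses it and is correct on every graph. This raises the question that we study. Is the number of edges really the price of certainty, and what is the price for an algorithm that knows that the graph is geometric?

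We show that without this knowledge the price is asymptotically the number of edges, and that \simple is within a constant factor of it for every $k$. With this knowledge, the price drops to $\Theta(n\log^{3/2}n)$. This exceeds the $O(n\log n)$ bits that specify the graph, so the lower bound does not come from counting. It comes from the flexibility of the embedding. A node can be moved much further than its neighbours appear to allow, provided that they give way, that their neighbours give way in turn, and so on. We determine up to a constant how far such a cascade can go.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the model and the results. Section~\ref{sec:geom} proves the geometric theorem. Sections~\ref{sec:main} and~\ref{sec:nopromise} derive the query complexities.

\section{Related work}\label{sec:related}

\paragraph{Graph reconstruction algorithms.}
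Kannan, Mathieu and Zhou \cite{KMZ} reconstruct connected graphs of bounded degree with $\tilde O(n^{3/2})$ distance queries, and Buraczewski and Gawrychowski \cite{BG} improved this to $n^{4/3+o(1)}$. The \simple algorithm uses $\tilde O(n)$ queries on random regular graphs \cite{MZ}. These bounds do not cover polynomially large degrees. The closest work to ours is \cite{SW}, which gives upper bounds only.

\paragraph{Certificates and verification.}
Verification with distance queries is studied in \cite{KMZ}. Our notion of a certificate is the one that Krivelevich and Zhukovskii \cite{KZ} use for the binomial random graph. Relative to a class of graphs, it is a teaching set in the sense of \cite{GK}. As in \cite{KZ}, our lower bounds find single pairs whose change goes unnoticed. The additional difficulty here is that the changed graph must remain geometric. By Warren's theorem \cite{W} there are only $2^{O(n\log n)}$ geometric graphs on $n$ labelled nodes; see \cite{VCB} for the entropy of GRGs.

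\paragraph{Graph embedding.}
D\'iaz, McDiarmid and Mitsche \cite{DMM} and Dani, D\'iaz, Hayes and Moore \cite{DDHM} estimate node positions from a fully known GRG. The latter achieve error $O(n^{1/2-4k/3})$ for $k<3/8$ and $O(\sqrt{\log n})$ for larger $k$. These are global guarantees for an efficient estimator. We need a local statement at a much finer scale, and it has to hold for \emph{every} realization.

\paragraph{Methods.}
Viewing edges as cables and non-edges as struts is the idea of tensegrity \cite{RW}. We also use the Beckman--Quarles theorem \cite{BQ} in Tyszka's finite form \cite{T}, C\'ordoba's $L^2$ method for unions of thin sets \cite{C}, and the standard device of linearizing a rigidity problem and passing to a Young measure. The dyadic argument in Lemma~\ref{lem:simple} follows Newman's approach to the straightness of geodesics \cite{N}.

\section{Model and main results}\label{sec:model}
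We use the model of \cite{SW}. The nodes of $G=\mathcal G(n,r)=(V,E)$ form a Poisson process of intensity $1$ on the torus $\mathbb T$ of side $\sqrt n$. Two nodes $u,v$ are adjacent when their torus distance $|u-v|$ is at most $r$. We identify a node with its position, which is hidden from the algorithm. A query returns the graph distance $d_G(u,v)$. The algorithm knows the node labels and the parameters, and only queries are counted.

Throughout, $k\in(0,1/2)$ is fixed, $r\sim n^k$ means $r=\Theta(n^k)$, and $n$ is large. Constants may depend on $k$, and $c,C$ may change from line to line. We abbreviate ``with probability tending to one'' to whp.

\begin{definition}[realization]
A \emph{realization} of a graph on $V$ is a map $Y:V\to\mathbb T$ such that distinct nodes $u,v$ are adjacent if and only if $|Y_u-Y_v|\le r$. Let $\F_r$ be the class of graphs on $V$ that have a realization. An edge $uv$ of $G$ is \emph{removable} if $G-uv\in\F_r$.
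\end{definition}

\begin{definition}[certificate]
A set $Q$ of node pairs \emph{certifies} $G$ in a class $\F$ if no other graph in $\F$ has the same distances as $G$ on all pairs of $Q$. An algorithm is \emph{certifying for $\F$} if, on every input from $\F$, the pairs that it queries certify that input in $\F$.
\end{definition}

The first step of \simple picks random seeds and queries each seed against all nodes. A seed $y$ \emph{distinguishes} $u$ and $v$ if $|d_G(y,u)-d_G(y,v)|>1$, where $\infty-\infty=0$. This proves that $uv$ is a non-edge. The second step queries the set $\hat E\supseteq E$ of undistinguished pairs. Hence \simple is certifying for the class of all graphs.

Algorithm~\ref{alg} keeps the first step and replaces the second. At any moment, a pair is \emph{open} if two graphs in $\F_r$ that fit all answers so far disagree on whether it is an edge. The procedure \textsc{Locate} is a binary search, which is described in Lemma~\ref{lem:locate}.

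\begin{algorithm}[ht]
\caption{\textsc{Certify}$(V,n,r)$}\label{alg}
\begin{algorithmic}[1]
\State run the first step of \simple with $\lceil\log n\rceil$ seeds
\State $U_0\gets V$ and $J\gets\lfloor\log_2 r\rfloor$
\State for $j=1,\dots,J$, form $U_j$ by keeping each node of $U_{j-1}$ independently with probability $1/2$
\State query all open pairs in $U_J$
\For{$j=J,\dots,1$}
\State \textsc{Locate}$(v,U_j)$ for every $v\in U_{j-1}\setminus U_j$
\State query all open pairs in $U_{j-1}$
\EndFor
\State \Return the unique graph in $\F_r$ that fits the answers
\end{algorithmic}
\end{algorithm}

The analysis relies on the following known result.

\begin{theorem}[Theorem 1 of \cite{T}, planar case]\label{thm:tyszka}
If $x,y\in\R^2$ and $|x-y|$ is algebraic, then there is a finite set $S_{xy}\subset\R^2$ containing $x$ and $y$ such that every map $S_{xy}\to\R^2$ that preserves all unit distances also preserves the distance between $x$ and $y$.
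\end{theorem}

Our main result gives the query complexity under the geometric promise.

\begin{theorem}\label{thm:main}
Let $G=\mathcal G(n,r)$ with $r\sim n^k$ and $0<k<1/2$.
\begin{itemize}
\item Algorithm~\ref{alg} is certifying for $\F_r$, and whp it makes $O(n\log^{3/2}n)$ queries on $G$.
\item Whp every set that certifies $G$ in $\F_r$ contains $\Omega(n\log^{3/2}n)$ pairs.
\end{itemize}
\end{theorem}

Thus reconstruction and verification have the same order of complexity. We make no claim about running time, and the lower bound does not apply to algorithms that are allowed to err. Both bounds come from the next theorem.

\begin{theorem}\label{thm:geom}
Let $G$ be as in Theorem~\ref{thm:main} and fix $R>0$. There are constants $c,C>0$ such that whp the following hold.
\begin{itemize}
\item[(a)] There are $\Theta(n\log^{3/2}n)$ edges of length at least $r-c\log^{3/2}(n)/r$, and all but a $o(1)$ fraction of them are removable.
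\item[(b)] For every realization $Y$ of $G$ and every disc of radius $Rr$, there is an isometry $g$ of that disc into $\mathbb T$ with $|Y_u-g(u)|\le C\log^{3/2}(n)/r$ for all nodes $u$ in the disc.
\end{itemize}
\end{theorem}

Here is an informal outline. Rescale so that the radius is $1$ and the intensity is $m=r^2$.
\begin{enumerate}
\item A node that moves must pull along its nearly taut edges and push away the nodes just outside its range. A node at distance $1\pm s$, at angle $\theta$ to the line of motion, inherits the displacement up to a factor $\cos\theta$ and a loss $s$. To survive $\ell$ generations, a displacement needs $\theta\lesssim\ell^{-1/2}$. To branch, it needs $ms\theta\gtrsim1$. Its size must therefore be about $\ell s\approx\ell^{3/2}/m$. The cascade fills a neighbourhood when $\ell\approx\log m$.
\item Below this size the cascade is a small tree, and we can carry it out (Lemma~\ref{lem:cascade}). Above it, one displaced node displaces a positive fraction of the nearby nodes (Lemma~\ref{lem:spread}). A limiting argument shows that only an isometry can do that (Lemmas~\ref{lem:limit} and~\ref{lem:rigid}).
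\end{enumerate}

Our last result makes the edge-optimality of \cite{SW} precise. It also removes the logarithmic factors and the restriction $k\ge3/20$.

\begin{theorem}\label{thm:nopromise}
Let $G$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item With $s_n$ seeds, where $s_n\to\infty$ and $s_n=O(r^2)$, \simple makes $O(|E|)$ queries whp. A three-round variant, also certifying for all graphs, makes $(1+o(1))|E|$ queries whp.
\item Whp every set that certifies $G$ among all graphs on $V$ contains at least $(1-o(1))|E|$ pairs.
\end{itemize}
\end{theorem}

\section{Proof of Theorem \ref{thm:geom}}\label{sec:geom}
From now on all lengths are divided by $r$. The radius is then $1$, the torus has side $L=\sqrt n/r\to\infty$, and the intensity is $m=r^2$. Since Algorithm~\ref{alg} uses thinnings, the lemmas of this section are proved uniformly for all intensities $m\in[r,r^2]$. Note that $\log m=\Theta(\log n)$. Put
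\[
\eta=\eta(m)=\frac{\log^{3/2}m}{m},\qquad \sigma=\frac{\log m}{m}.
\]
We write $B(x,\rho)$ for a closed disc, and we identify discs of radius at most $L/4$ with planar discs. The area of a region $Z$ is $|Z|$. We often use the Mecke formula, by which the process seen from finitely many of its nodes consists of those nodes and an independent copy of the process.

The \emph{slack} of a pair $u,v$ is $\bigl||u-v|-1\bigr|$. Let $A_s(x)=\{y:\bigl||y-x|-1\bigr|\le s\}$. For $s\le1/4$ and $D=|x-x'|>0$,
\begin{equation}\label{eq:annuli}
|A_s(x)\cap A_s(x')|\le
\begin{cases}Cs^2/D&\text{if }D\le1,\\ Cs^{3/2}&\text{if }D\ge1.\end{cases}
\end{equation}
Indeed, take polar coordinates $(\rho,\phi)$ about $x$. The cosine rule confines $\cos\phi$ to within $Cs/D$ of $D/(2\rho)$, and $D/(2\rho)\le2/3$ when $D\le1$.

For a node set $S$, let $\Omega^-(S)$ be the union of the inner half-annuli $\{y:1-\sigma\le|y-u|\le1\}$ over $u\in S$. Let $\Omega^+(S)$ be the union of the outer half-annuli $\{y:1<|y-u|\le1+\sigma\}$.

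\begin{lemma}\label{lem:regular}
With probability $1-O(1/n)$ the following hold.
\begin{itemize}
\item[(R1)] Every disc of radius $m^{-2/3}$ contains at most $C$ nodes. Every disc of radius $\rho\in[m^{-1/2}\log m,L/4]$ contains $(1\pm\log^{-1/4}m)\pi m\rho^2$ nodes.
\item[(R2)] For all points $p,q$ with $D=|p-q|\in[\eta,3]$, some node $a$ satisfies $|a-p|\le1-D/10$ and $|a-q|\ge1+D/10$.
\item[(R3)] Let $S\subseteq V$ have diameter at most $1$ and at most $m/\sqrt{\log m}$ elements, and let $B$ be a disc of radius at most $1$. For either sign, $B\setminus\Omega^\pm(S)$ contains at most $m|B\setminus\Omega^\pm(S)|+2m/\log^{1/8}m$ nodes.
\end{itemize}
\end{lemma}

\begin{proof}
Round centres, radii and the points $p,q$ to a grid of mesh $m^{-2}$. This leaves polynomially many cases, and the rounding errors are negligible.

In (R1), a disc of radius $2m^{-2/3}$ has at least $j$ nodes with probability at most $(Cm^{-1/3})^j$. The second estimate fails in a given case with probability at most $\exp(-c\log^{3/2}m)$, by the Chernoff bound.

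In (R2), any node $p+\rho e$ with $|e|=1$, $\ip{e}{p-q}\ge D/2$ and $1-D/5\le\rho\le1-D/9$ will do. This region has area at least $c\eta$, so it is empty with probability at most $\exp(-c\log^{3/2}m)$.

In (R3), the expected number of eligible sets $S$ is at most
\[
Cn\sum_{j\le m/\sqrt{\log m}}\frac{(\pi m)^j}{j!}=\exp\Bigl(O\Bigl(\frac{m\log\log m}{\sqrt{\log m}}\Bigr)\Bigr).
\]
Given $S$, the number of other nodes in $B\setminus\Omega^\pm(S)$ exceeds its mean by $m/\log^{1/8}m$ with probability at most $\exp(-cm/\log^{1/4}m)$. The Mecke formula completes the proof.
\end{proof}

We record two consequences of (R1). If $S$ consists of at most $N$ nodes within distance $1$ of $u$, then
\begin{equation}\label{eq:energy}
\sum_{u'\in S,\ |u-u'|>m^{-2/3}}\frac1{|u-u'|}\le C\bigl(m^{2/3}\log^2m+\sqrt{Nm}\bigr).
\end{equation}
The first term covers distances up to $m^{-1/2}\log m$. Larger distances up to $\sqrt{N/m}$ are summed over dyadic rings, and each remaining node contributes at most $\sqrt{m/N}$.

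Next, let $\xi=m^{-1/4}$. Every disc of radius $\xi/10$ contains a node. Placing such discs along a segment gives
\begin{equation}\label{eq:dist}
|u-v|\le d_G(u,v)\le(1+\xi)|u-v|+1.
\end{equation}
Sharper bounds are known \cite{DDHM}, but we do not need them.

\subsection{Small displacements can be absorbed}

\begin{lemma}\label{lem:cascade}
There is $c_0>0$ such that the following holds with $t=c_0\log^{3/2}m$. Add to the process two fixed nodes $u,v$ with $1-t/m\le|u-v|\le1$. Then $uv$ is removable with probability $1-o(1)$, uniformly in $u$ and $v$.
\end{lemma}

\begin{proof}
Set $Y_v=v$, and obtain $Y_u$ by moving $u$ a distance $2t/m$ directly away from $v$. Call $u$ and $v$ \emph{found}, and put $u$ in a queue. When a node $w$ leaves the queue, expose the unexposed part of
\[
\Lambda_w=B(w,1)\,\triangle\,B(Y_w,1).
\]
Each new node $z$ in it is found, becomes a \emph{child} of $w$, and joins the queue. Let $Y_z$ be the radial projection of $z$ onto the unit circle about $Y_w$. The \emph{weight} of a found node $w$ is $m|Y_w-w|$.

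\emph{The cascade is small.} Let $w$ have weight $x$, and put $a=x/m$. Use polar coordinates about $Y_w$, with $\phi$ measured from the direction of $Y_w-w$. Then $\Lambda_w$ lies between $\rho=1$ and $\rho=\sqrt{1-a^2\sin^2\phi}-a\cos\phi$. Its radial thickness is at most
\[
a|\cos\phi|+a^2\sin^2\phi\le a\bigl(1-\tfrac14\sin^2\phi\bigr).
\]
In particular, no weight exceeds $2t$.

Let $\Phi(x)=\exp(\kappa x^{2/3})$ and $\lambda=\frac23\kappa x^{-1/3}$. Concavity of $x^{2/3}$ gives $\Phi(y)\le\Phi(x)\exp(-\lambda(x-y))$. Given the past, the expected sum of $\Phi$ over the weights of the children of $w$ is therefore at most
\begin{align*}
2\int_0^{2\pi}\!\!\int_0^{x(1-\frac14\sin^2\phi)}\Phi(y)\,dy\,d\phi
&\le\frac{2\Phi(x)}{\lambda}\int_0^{2\pi}\exp\bigl(-\tfrac14\lambda x\sin^2\phi\bigr)\,d\phi\\
&\le\frac{C\Phi(x)}{\lambda^{3/2}x^{1/2}}\le C\kappa^{-3/2}\Phi(x).
\end{align*}
Fix $\kappa$ so that this is at most $\Phi(x)/2$. Since $\Phi\ge1$, summing over generations shows that the expected number of moved nodes is at most $2\Phi(2t)$. For small $c_0$ this is at most $2m^{1/20}$. So whp fewer than $N=m^{1/10}$ nodes are found.

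\emph{The cascade does not meet itself.} Put $s=4t/m$, and sweep each $\Lambda_w$ so that its nodes are found one at a time. A new child of $w$ causes a \emph{collision} if it lies in $A_s(w')$ for an already found node $w'\ne w$, or within $m^{-1/2}$ of an already found node.

Before the first collision, the found nodes are $m^{-1/2}$-separated. Also $\Lambda_w\subseteq A_s(w)$. By \eqref{eq:annuli}, as long as at most $N$ nodes are found, the positions in $\Lambda_w$ that would cause a collision have area at most
\[
CN\bigl(s^2m^{1/2}+s^{3/2}+sm^{-1/2}\bigr)=Nm^{-3/2+o(1)}.
\]
Hence a collision among the first $N$ nodes has probability at most $N^2m^{-1/2+o(1)}=o(1)$.

\emph{The new realization.} Suppose that there is no collision, and let $Y_z=z$ for all nodes not found. Such a node lies in no $\Lambda_w$, so its relation to every found node $w$ is preserved. Almost surely $|z-Y_w|\ne1$. Two found nodes have slack greater than $4t/m$, unless they are $u$ and $v$ or a parent and its child. Their relation is therefore preserved with a strict inequality. Moreover $|Y_u-Y_v|>1$.

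Each parent and child are now at distance exactly $1$, and these pairs form a tree. Working outwards from the root, an arbitrarily small perturbation puts each such pair on the required side of $1$. The result is a realization of $G-uv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}(a)]
Take $m=r^2$, and call an edge \emph{long} if its slack is at most $t/m$. The expected number of long edges is $(1+o(1))\pi nt$.

Consider the long edges with any given property that depends only on the nodes within distance $3$ of the edge. Cut the torus into $\Theta(L^2)$ squares of side about $1$, and assign each edge to the square containing its midpoint. By the Mecke formula, the count in one square has second moment $O((mt)^2)$. It is independent of the counts in all but $O(1)$ other squares. The total thus has variance $O(L^2(mt)^2)=o((nt)^2)$, so
\begin{equation}\label{eq:conc}
\text{whp the number of such edges is within $o(nt)$ of its mean.}
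\end{equation}
In particular, whp there are $(1+o(1))\pi nt$ long edges. By Lemma~\ref{lem:cascade}, the Mecke formula and Markov's inequality, whp only $o(nt)$ of them are not removable.
\end{proof}

If $v$ is omitted, the same cascade gives a realization of $G$ itself that moves $u$ by $2c_0\eta$ and fixes all but $m^{1/10}$ nodes. So the order of the error in Theorem~\ref{thm:geom}(b) cannot be improved.

\subsection{Large displacements spread}

The next lemma is the converse of Lemma~\ref{lem:cascade}. The displacements in it may depend on the point set in any way. The proof handles this by following the cascade with only one bit of information per node.

\begin{lemma}\label{lem:spread}
For every $M\ge1$ there are $R,\beta>0$ such that, with probability $1-O(1/n)$, the following holds for every node $v$, taken as the origin. Let $\eta/\beta\le T\le\beta$. Let the vectors $\delta_u$, for $u\in V\cap B(0,R)$, satisfy
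\[
|\delta_u|\le M(1+|u|^2),\qquad|\delta_v|\ge1/2,
\]
and suppose that $u\mapsto u+T\delta_u$ preserves all edges and non-edges among these nodes. Then at least $\beta m$ of these nodes have $|\delta_u|\ge1/10$.
\end{lemma}

\begin{proof}
\emph{One step.} A \emph{state} is a pair $(u,e)$ of a node in $B(0,R)$ and a unit vector. Write $e^\perp$ for $e$ rotated by $\pi/2$, and define
\[
\Psi(u,e)=\ip{\delta_u}{e}-\ip{u}{e^\perp}^4.
\]
The second term keeps the cascade from drifting away. Call the state \emph{good} if $\Psi(u,e)\ge1/10$ and $|\ip ue|\le3/2$. In a good state $|\delta_u|\ge1/10$, and $p=\ip u{e^\perp}$ satisfies $p^4\le M(4+p^2)$. We can therefore fix $R=R(M)\ge3$ so that all good states have $|u|\le R-2$.

Take an angle $\theta\le1/(4R)$, a width $s\le1/4$ and a \emph{side}, left or right. Let $I$ be the arc of directions of length $\theta$ that starts at $e$ and extends to that side. The \emph{window} of the state is
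\[
Z_u=\begin{cases}
\{u+\rho e':e'\in I,\ 1<\rho\le1+s\}&\text{if }\ip ue\le0,\\
\{u-\rho e':e'\in I,\ 1-s\le\rho\le1\}&\text{if }\ip ue>0.
\end{cases}
\]
Its area lies between $s\theta/2$ and $2s\theta$. A node $u'=u\pm\rho e'$ in the window gives a \emph{child} state $(u',e')$.

We claim that for a good state there is a side on which every child satisfies $|\ip{u'}{e'}|\le3/2$ and
\begin{equation}\label{eq:step}
\Psi(u',e')\ge\Psi(u,e)-M'(\theta^2+T)-s/T,
\end{equation}
where $M'$ depends only on $M$. The first inequality holds on both sides, by the choice of sign in $Z_u$ and because $|\ip u{e'-e}|\le1/4$.

For \eqref{eq:step}, view $\Psi(u,\cdot)$ as a function of the angle. Its second derivative is bounded in terms of $M$. Choose a side towards which its first derivative at $e$ is nonnegative. Then $\Psi(u,e')\ge\Psi(u,e)-M'\theta^2$ for all $e'\in I$. Since $u'-u$ is parallel to $e'$, we have $\Psi(u',e')-\Psi(u,e')=\ip\Delta{e'}$ with $\Delta=\delta_{u'}-\delta_u$. In the first case of the window, $uu'$ is a non-edge, so $|\rho e'+T\Delta|>1$ and $\ip\Delta{e'}\ge-s/T-T|\Delta|^2$. In the second case it is an edge, so $|\rho e'-T\Delta|\le1$ and $\ip\Delta{e'}\ge-s/T$. This proves the claim.

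\emph{The exploration.} We choose, in this order, a small $\epsilon>0$, a large integer $b\ge4$, a large $K$ and a small $\beta>0$. Let $\tau$ be the power of $2$ in $(T/2,T]$. Put
\[
N_1=\lfloor\epsilon^2\tau m/4\rfloor,\qquad N_j=b^{j-1}N_1,
\]
and let $J$ be the first index with $N_J\ge\beta m$. Then $N_1\ge c\log^{3/2}m$, and for small $\beta$ we have $J\le\log(1/T)\le\log m$. Set $\theta_0=\epsilon$ and $s_0=\epsilon\tau$. For $1\le j<J$, set
\[
\theta_j^2=\frac{\epsilon}{\log m}+K\sqrt{\frac{N_j}m},\qquad s_j=\frac K{m\theta_j}.
\]
These angles and widths are admissible when $\epsilon$ and $\beta$ are small.

Generation $0$ is a single state $(v,e_0)$, where $e_0$ is one of the four coordinate directions. Given a side for each state of generation $j$, expose their windows with parameters $\theta_j,s_j$. Among the nodes in the previously unexposed part, select $N_{j+1}$ by a fixed rule. Assign each of them to the first window that contains it. The resulting child states form generation $j+1$. Halt if there are too few nodes, or if a generation before the $J$th leaves $B(0,R-2)$. This exploration depends only on the point set, on $v,e_0,\tau$ and on the list of sides.

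\emph{There are enough nodes for every list of sides.} Assume (R1), and consider a generation $1\le j<J$ that lies in $B(0,R-2)$. It has a subset $S$ of at least $cN_j$ nodes with diameter at most $1$. For $u\in S$, (R1), \eqref{eq:annuli} and \eqref{eq:energy} give
\[
\sum_{u'\in S}|Z_u\cap Z_{u'}|\le Cs_j\theta_j+Cs_j^2\bigl(m^{2/3}\log^2m+\sqrt{N_jm}\bigr)\le\frac{CK}m,
\]
where the last step uses the definition of $\theta_j$. By the Cauchy--Schwarz inequality, the union of the windows has area at least $c_1KN_j/m$. Here $c_1>0$ depends only on $k$ and $M$. The area exposed earlier is at most
\[
2\epsilon^2\tau+\sum_{1\le i<j}\frac{2KN_i}m\le\Bigl(9+\frac{2K}{b-1}\Bigr)\frac{N_j}m\le\frac{c_1KN_j}{2m},
\]
once $b$ and $K$ are large. So the fresh area is at least $c_1KN_j/(2m)$.

Now fix $v,e_0,\tau$ and the sides up to generation $j$, without conditioning on (R1). The fresh region is determined by what was exposed before it. For large $K$, the Chernoff bound shows that the probability that it has area at least $c_1KN_j/(2m)$ but fewer than $bN_j$ nodes is at most $\exp(-3N_j)$. There are at most $2^{1+N_1+\dots+N_j}\le4^{N_j}$ lists of sides. In generation $0$, the window has expected count at least $2N_1$, so it has too few nodes with probability at most $\exp(-N_1/4)$.

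Sum these bounds over the lists, over $j$ and $e_0$, over the $O(\log m)$ values of $\tau$, and over $v$ by the Mecke formula. With probability $1-O(1/n)$, no exploration halts for lack of nodes.

\emph{The total loss.} On this event, take any $T$ and $\delta$ as in the lemma. Choose $e_0$ with $\Psi(v,e_0)\ge1/(2\sqrt2)>1/3$, and always choose the side given by the claim. We have $\sum_{1\le j<J}\sqrt{N_j/m}\le2\sqrt\beta$, and
\[
\sum_{1\le j<J}s_j\le\log m\cdot\frac Km\sqrt{\frac{\log m}{\epsilon}}=\frac{K\eta}{\sqrt\epsilon}.
\]
The losses in \eqref{eq:step} over all generations therefore add up to at most
\[
M'\bigl(2\epsilon+2K\sqrt\beta+\beta\log(1/\beta)\bigr)+\epsilon+K\beta/\sqrt\epsilon\le1/5.
\]
By induction all states are good, so the exploration reaches generation $J$. That generation consists of at least $\beta m$ distinct nodes with $|\delta_u|\ge1/10$.
\end{proof}

\subsection{Passing to the limit}

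Edges and non-edges of small slack impose opposite inequalities. The next lemma shows that the two kinds of pairs are so well mixed that these inequalities become equalities in the limit. The lemma is deterministic.

\begin{lemma}\label{lem:limit}
Take a sequence of point sets with $n\to\infty$ that satisfy (R1) and (R3), each with a chosen origin. Attach to the nodes $u\in B(0,L/100)$ vectors $z_u\in\R^2$ with $|z_u|\le C(1+|u|^2)$. Let $H:(\R^2)^4\to\R$ be continuous. Suppose that, uniformly over pairs of slack at most $\sigma$ in any bounded set,
\[
H(u,z_u,u',z_{u'})\le o(1)\ \text{ for edges},\qquad H(u,z_u,u',z_{u'})\ge-o(1)\ \text{ for non-edges}.
\]
Then, along a subsequence, the measures with mass $1/m$ at each $(u,z_u)$ converge vaguely to a measure $\mu=dx\,\nu_x(dz)$, where the $\nu_x$ are probability measures. For almost every $x\in\R^2$ and almost every unit vector $e$,
\begin{equation}\label{eq:limit}
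H(x,z,x+e,z')=0\qquad\text{for all }z\in\supp\nu_x,\ z'\in\supp\nu_{x+e}.
\end{equation}
\end{lemma}

\begin{proof}
By (R1) the first marginals converge to Lebesgue measure. The $z_u$ are locally bounded, so a subsequential limit of the stated form exists.

Suppose that \eqref{eq:limit} fails with $H>0$ on a set of $(x,e)$ of positive measure. The case $H<0$ is identical, with non-edges and outer half-annuli. By continuity and countability, there are open discs $Q,I,Q',I'$ of diameter at most $1$ such that $H\ge c>0$ on $Q\times I\times Q'\times I'$ and
\[
\iint\mathbf 1_Q(x)\nu_x(I)\,\mathbf 1_{Q'}(x+e)\nu_{x+e}(I')\,dx\,de>0.
\]
Let $S=\{u\in V\cap Q:z_u\in I\}$, and define $S'$ likewise. For large $n$, no edge of slack at most $\sigma$ joins $S$ to $S'$. Along a further subsequence, the counting measures of $S$ and $S'$, divided by $m$, converge to densities $\phi,\phi'\le1$. These dominate $\mathbf 1_Q(x)\nu_x(I)$ and $\mathbf 1_{Q'}(x)\nu_x(I')$. With $F(y)=\int\phi(y-e)\,de$, we thus have $\int\phi'F>0$.

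Define
\[
F_n(y)=\frac1{m\sigma}\,\#\{u\in S:1-\sigma\le|y-u|\le1\}.
\]
Then $F_n\to F$ when tested against continuous functions. We show that the $L^2$ norms converge as well. Expand $\|F_n\|_2^2$ as a sum over pairs $u,u'\in S$. By (R1), \eqref{eq:annuli} and \eqref{eq:energy}, the pairs at distance at most $\rho$ contribute at most $C\rho+C/(m\sigma)+o(1)=C\rho+o(1)$.

At distance $D\in[\rho,1]$, the two half-annuli cross in two near-parallelograms of total area
\[
(1+o(1))\,\sigma^2\,\frac4{D\sqrt{4-D^2}},
\]
uniformly in $D$. The last factor is the density of the convolution of arc length on the unit circle with itself. Letting $n\to\infty$ and then $\rho\to0$ gives $\|F_n\|_2\to\|F\|_2$. Hence $F_n\to F$ in $L^2$.

So for each $\epsilon>0$, all of $\{F>2\epsilon\}$ except an area $o(1)$ is covered by at least $\epsilon\log m$ of the half-annuli. Keep each node of $S$ independently with probability $1/(2\sqrt{\log m})$. Each such point stays covered with probability $1-o(1)$, and $|S|\le m$. Hence there are sets $S_0\subseteq S$ with
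\[
|S_0|\le m/\sqrt{\log m},\qquad|\{F>0\}\setminus\Omega^-(S_0)|\to0.
\]
Since $S'$ avoids $\Omega^-(S_0)$, (R3) gives $\int_B\phi'\le|B\cap\{F=0\}|$ for every disc $B$ of radius at most $1$. By Lebesgue differentiation, $\phi'=0$ almost everywhere on $\{F>0\}$. This contradicts $\int\phi'F>0$.
\end{proof}

\begin{lemma}\label{lem:rigid}
For every $R>0$ there is $C_R\ge1$ such that, with probability $1-O(1/n)$, the following holds. For every realization $Y$ and every $w\in\mathbb T$, there is an isometry $g$ with $|Y_u-g(u)|\le C_R\eta$ for all nodes $u\in B(w,R)$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:regular}. By \eqref{eq:dist}, any realization $Y$ maps the nodes of $B(w,L/100)$ into a disc of radius $L/40$. We may therefore use planar coordinates on both sides. Define
\[
T(w)=\min_g\ \max_{u\in V\cap B(w,2)}|Y_u-g(u)|,\qquad T=\max_wT(w),
\]
where $g$ ranges over plane isometries. Let $g_w$ attain the minimum.

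If $|w-w'|\le1$, then $B(w,2)\cap B(w',2)$ contains three nodes close to the corners of a unit equilateral triangle. The affine map $g_w-g_{w'}$ has size at most $2T$ at these nodes, and hence at most $CT(1+|x-w|)$ at any point $x$. Summing along the segment from $w$ to $u$ gives an absolute constant $M_0\ge1$ with
\begin{equation}\label{eq:glue}
|Y_u-g_w(u)|\le M_0T(1+|u-w|^2)\qquad\text{for }u\in V\cap B(w,L/100).
\end{equation}
So it suffices to prove that $T\le C\eta$.

Assume also the conclusion of Lemma~\ref{lem:spread} for $M=27M_0$. We claim that these assumptions imply $T\le C\eta$ for all large $n$. If not, there is a sequence of such point sets and realizations with $n\to\infty$ and $T/\eta\to\infty$. Put the origin at a point where $T(w)=T$. We pass to subsequences freely.

\emph{Step 1: $T\to0$.} Choose coordinates so that some node of $B(0,1)$ has image $0$. Apply Lemma~\ref{lem:limit} with $z_u=Y_u$ and $H=|z-z'|-1$. The growth condition follows from \eqref{eq:dist}.

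Let $P$ be the countable union of the sets $S_{xy}$ of Theorem~\ref{thm:tyszka} over $x,y\in\mathbb Q^2$. For almost every rigid motion $h$, all unit pairs in $hP$ satisfy \eqref{eq:limit}, and $\{x\}\times\supp\nu_x\subseteq\supp\mu$ for all $x\in hP$. Fix such an $h$, and choose a point of $\supp\nu_x$ for each $x\in hP$. This map preserves unit distances. By Theorem~\ref{thm:tyszka}, it agrees with an isometry $g$ on the dense set $h\mathbb Q^2$. Hence the graph of $g$ lies in $\supp\mu$, so each $(x,g(x))$ is a limit of points $(u',Y_{u'})$.

Let $(x_0,z_0)$ be any subsequential limit of points $(u,Y_u)$. If $|x-x_0|<1$, then the nodes that approximate $x$ and $x_0$ are eventually adjacent or equal, so $|g(x)-z_0|\le1$. Thus $B(g(x_0),1)\subseteq B(z_0,1)$, which forces $z_0=g(x_0)$. It follows that $Y_u-g(u)\to0$ uniformly on $B(0,2)$, and so $T\to0$.

\emph{Step 2: linearization.} Let $\delta_u=(g_0^{-1}(Y_u)-u)/T$. By \eqref{eq:glue}, $|\delta_u|\le M_0(1+|u|^2)$. For a pair of slack at most $\sigma$ in a bounded set,
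\[
|Y_{u'}-Y_u|^2-1=2T\ip{\delta_{u'}-\delta_u}{u'-u}+O(\sigma+T^2),
\]
and $\sigma+T^2=o(T)$. So Lemma~\ref{lem:limit} applies with $z_u=\delta_u$ and $H=\ip{z'-z}{x'-x}$.

For almost every $x$, the function $\ip\cdot e$ is constant on $\supp\nu_x$ for almost every $e$. Hence $\nu_x$ is a point mass, at $f(x)$ say. Almost everywhere we have $|f(x)|\le M_0(1+|x|^2)$ and
\begin{equation}\label{eq:killing}
\ip{f(x+e)-f(x)}e=0.
\end{equation}
Taking Fourier transforms of tempered distributions gives $(\exp(i\ip\zeta e)-1)\ip{\hat f(\zeta)}e=0$ for almost every $e$. Near any $\zeta\ne0$, the first factor is nonzero for two linearly independent such $e$. So $\hat f$ is supported at $0$, and $f$ is a polynomial.

If $f$ is not constant, let $f_*$ be its homogeneous part of top degree. The leading terms of \eqref{eq:killing} give $\ip{Df_*(x)e}e=0$ for all $x$ and $e$. In coordinates, $\partial_1f_*^1=\partial_2f_*^2=0$ and $\partial_2f_*^1=-\partial_1f_*^2$. So $Df_*$ is a constant antisymmetric matrix. In all cases, therefore, $f(x)=a+\omega x^\perp$ for some $a\in\R^2$ and $\omega\in\R$.

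\emph{Step 3: contradiction.} Let $h$ be the rotation by angle $T\omega$ followed by the translation by $Ta$. Put
\[
\delta'_u=\frac{h^{-1}g_0^{-1}(Y_u)-u}T=\delta_u-f(u)+o(1),
\]
where the error is uniform on bounded sets. The limit measure of Step 2 lies on the graph of $f$. Hence any bounded set contains only $o(m)$ nodes with $|\delta'_u|\ge1/10$.

On the other hand, $g_0h$ is an isometry and $T(0)=T$, so some node $v\in B(0,2)$ has $|\delta'_v|\ge1$. On any bounded set, for large $n$,
\[
|\delta'_u|\le3M_0(1+|u|^2)\le27M_0(1+|u-v|^2).
\]
Eventually also $\eta/\beta\le T\le\beta$. Lemma~\ref{lem:spread} then gives at least $\beta m$ nodes within a bounded distance of $v$ with $|\delta'_u|\ge1/10$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}(b)]
Apply Lemma~\ref{lem:rigid} with $m=r^2$, and multiply all lengths by $r$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
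We need three lemmas. The first shows that the seeds of \simple distinguish all pairs beyond a constant multiple of the radius.

\begin{lemma}\label{lem:simple}
There is a constant $R_0$ such that, if the number of seeds tends to infinity, then whp every pair in $\hat E$ has length at most $R_0$.
\end{lemma}

\begin{proof}
Whp \eqref{eq:dist} holds and every disc of radius $L/1000$ contains a seed. If $|u-v|>L/100$, then by \eqref{eq:dist} a seed within $L/1000$ of $u$ distinguishes the pair.

Now let $v=0$ and $R_0<|u|\le L/100$. Take a seed $y$ within $L/1000$ of $Lu/(10|u|)$, and a shortest path $v=w_0,\dots,w_\ell=y$. This path stays in $B(0,L/4)$. For $2\le i\le j\le\min(2i,\ell)$, let $\alpha$ be the angle between $w_i$ and $w_j$. Using \eqref{eq:dist} and projecting onto the direction of $w_j$,
\[
j-1-\xi j\le|w_j|\le|w_i|\cos\alpha+(j-i).
\]
Since $|w_i|\le i$, we get $\cos\alpha\ge1-1/i-2\xi$, so $\alpha\le C(i^{-1/2}+\xi^{1/2})$. Doubling the index repeatedly shows that the angle between $w_i$ and $y$ is at most $C(i^{-1/2}+\xi^{1/2}\log n)$.

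Take $i=\lfloor|u|\rfloor$. For large $R_0$ this angle is at most $1/10$, and $0.99|u|\le|w_i|\le|u|$. The angle between $y$ and $u$ is below $1/50$, so $|w_i-u|\le|u|/5$. Therefore
\[
d_G(y,u)\le\ell-i+(1+\xi)|u|/5+1\le\ell-2=d_G(y,v)-2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:locate}
Let $U=U_j$, which has intensity $m_j=2^{-j}r^2$, and let $R=4R_0+20$. Suppose that the conclusions of Lemmas~\ref{lem:regular} and~\ref{lem:rigid} hold for $U$, that the conclusion of Lemma~\ref{lem:simple} holds, and that no pair in $U$ is open. There is a procedure \textsc{Locate}$(v,U)$ with $O(\log n)$ queries such that, once it has been run for all $v\in U_{j-1}\setminus U$, every open pair in $U_{j-1}$ has slack $O(\eta(m_j))$.
\end{lemma}

\begin{proof}
Put $\eta'=C_R\eta(m_j)$. The induced graph $G[U]$ is known, so the algorithm can fix some realization $\hat Y$ of it.

\emph{The procedure.} Choose $b\in U$ with $\{b,v\}\in\hat E$. Such a node exists because $v$ has a neighbour in $U$. Let $W_v$ be the set of nodes within graph distance $2R_0+20$ of $b$ in $G[U]$. By \eqref{eq:dist},
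\[
U\cap B(v,4)\subseteq W_v\subseteq B(v,3R_0+20).
\]
Regard $\hat Y(W_v)$ as a planar set. The procedure queries $v$ against nodes $a\in W_v$. It maintains the set $P$ of all $x\in\R^2$ such that $|x-\hat Y_a|\le1+2\eta'$ for every $a$ found adjacent to $v$, and $|x-\hat Y_a|\ge1-2\eta'$ for every $a$ found non-adjacent. Let $\hat g$ be the isometry that Lemma~\ref{lem:rigid} provides for $\hat Y$ on $B(v,R)$. The algorithm does not know $\hat g$, but $\hat g(v)\in P$ at all times.

First query a maximal subset of $W_v$ whose images are $1/2$-separated. It has $O(1)$ nodes, and one of them is adjacent to $v$. Afterwards $\diam P\le3$.

While $\rho=\diam P>300\eta'$, take a $\rho/100$-net of $O(1)$ points in $P$. For each two net points $p,q$ with $|p-q|\ge\rho/3$, query a node $a\in W_v$ with
\[
|\hat Y_a-p|\le1-\rho/50,\qquad|\hat Y_a-q|\ge1+\rho/50.
\]
Such a node exists by (R2), applied to $\hat g^{-1}(p),\hat g^{-1}(q)\in B(v,3)$. Either answer removes one of $B(p,\rho/100)$ and $B(q,\rho/100)$ from $P$. The new diameter is thus at most $\rho/3+\rho/50<\rho/2$. So the procedure ends after $O(\log n)$ queries.

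\emph{The remaining open pairs.} Let $u,v\in U_{j-1}$ be an open pair. It lies in $\hat E$, so $|u-v|\le R_0$. Let $Y$ be a realization of any graph in $\F_r$ that fits the answers. Its restriction to $U$ realizes $G[U]$. Let $g$ be the corresponding isometry on $B(v,R)$.

If $v\notin U$, then $Y_v$ is within distance $1$ of a point of $Y(W_v)$, so it lies in the same planar chart. For every $a\in W_v$, the distance from $\hat gg^{-1}(Y_v)$ to $\hat Y_a$ is within $2\eta'$ of $|Y_v-Y_a|$. Hence $\hat gg^{-1}(Y_v)$ lies in the final set $P$, as does $\hat g(v)$. This gives $|Y_v-g(v)|\le300\eta'$, which is immediate if $v\in U$.

The same argument applies to $u$ with the same $g$, because $W_u\subseteq B(v,R)$. So $|Y_u-Y_v|$ is within $600\eta'$ of $|u-v|$ for every such $Y$. Since the pair is open, its slack is at most $600\eta'$.
\end{proof}

For the lower bound, we must exclude that a single long-range query checks many removable edges at once. Call an edge $uv$ \emph{bypassed} if every neighbour $a\ne v$ of $u$ is adjacent to $v$ or has a common neighbour with $v$ other than $u$, and the same holds with $u$ and $v$ exchanged. A shortest path with at least two edges can be rerouted around a bypassed edge without getting longer. Hence deleting a bypassed edge $uv$ changes no distance except $d_G(u,v)$.

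\begin{lemma}\label{lem:bypass}
In the setting of Lemma~\ref{lem:cascade}, the edge $uv$ is bypassed with probability at least a constant $p_0>0$.
\end{lemma}

\begin{proof}
For $h\le1$, let $Z_u(h)=\{a\in B(u,1):|a-v|\ge2-h\}$, and define $Z_v(h)$ symmetrically. These regions have radial width at most $h$ and angular width $O(\sqrt h)$, so their areas are at most $Ch^{3/2}$. Let $h_0=(K/m)^{2/3}$ for a large constant $K$. With probability at least $\exp(-CK)$, both $Z_u(h_0)$ and $Z_v(h_0)$ are empty. Condition on this event.

Let $a\in B(u,1)$ with $|a-v|=2-h$ and $h_0<h<1$. The lens $B(a,1)\cap B(v,1)$ has area at least $ch^{3/2}$. It avoids $Z_u(h_0)$, which is far from $v$. It also avoids $Z_v(h_0)$, which lies within $o(1)$ of $2v-u$ and hence at distance at least $3/2-o(1)$ from $a$.

Group the possible $a$ by the dyadic value of $mh^{3/2}$. The expected number of nodes $a$ whose lens contains no node other than $u$ is then at most
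\[
\sum_{j\ge0}C2^jK\exp(-c2^jK)\le1/4.
\]
The same bound holds with $u$ and $v$ exchanged. So we may take $p_0=\exp(-CK)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} By Lemma~\ref{lem:bypass}, the Mecke formula and \eqref{eq:conc}, whp at least $p_0nt$ long edges are bypassed. Whp all but $o(nt)$ long edges are removable. If $uv$ has both properties, then $G-uv$ belongs to $\F_r$ and has the same distances as $G$ on all other pairs. So every certificate contains $uv$. There are $\Omega(n\log^{3/2}n)$ such edges.

\emph{Upper bound.} On an atypical input, \textsc{Locate} may fail to find a node that it needs, and in that case the call is abandoned. The last step of Algorithm~\ref{alg} queries all open pairs in $V$ regardless. The algorithm is therefore certifying for $\F_r$.

Each $U_j$ is a Poisson process with intensity $m_j\in[r,r^2]$. So whp the hypotheses of Lemma~\ref{lem:locate} hold at all $O(\log n)$ levels, and $\sum_j|U_j|=O(n)$. The seeds cost $O(n\log n)$ queries. So do the calls to \textsc{Locate}, since each node is located at most once.

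The open pairs in $U_J$ have length at most $R_0$. The expected number of pairs in $U_J$ of that length is $O(L^2m_J^2)=O(n)$, so whp there are $O(n\log n)$ of them. Finally, by the Chernoff bound, whp for every $j$ each node of $U_{j-1}$ lies in only $O(\log^{3/2}n)$ pairs of $U_{j-1}$ with slack at most $C\eta(m_j)$. By Lemma~\ref{lem:locate}, the remaining queries number at most
\[
C\log^{3/2}n\sum_j|U_j|=O(n\log^{3/2}n).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:nopromise}}\label{sec:nopromise}
\begin{proof}
Let $m=r^2$ and $\gamma=\log^{-1/4}n$. By (R1), whp $|E|=(1+o(1))\pi nm/2$. By Markov's inequality, whp only $o(nm)$ pairs have slack at most $3\gamma$.

\emph{Lower bound.} Let $uv$ be an edge of length at most $1-\gamma$, and let $a$ be a neighbour of $u$. Then $B(a,1)\cap B(v,1)$ contains a disc of radius $\gamma/2$, which holds at least four nodes by (R1). So $uv$ is bypassed, and it belongs to every certificate among all graphs. There are $(1-o(1))|E|$ such edges.

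\emph{Upper bounds.} Lemma~\ref{lem:simple} and (R1) give $|\hat E|=O(nm)$ whp. Hence \simple makes $O(ns_n+nm)=O(|E|)$ queries.

For the variant, run the first step with $\lceil\log n\rceil$ seeds. Next, put each node into a set $W$ independently with probability $\log^2(n)/m$. Query each $w\in W$ against all nodes within two steps of it in the graph $(V,\hat E)$. Whp this costs $O(n\log^2n)$ queries. Finally, query every pair of $\hat E$ that these answers do not distinguish. Every pair is then either queried or proved to be a non-edge.

Whp every disc of radius $\gamma$ meets $W$. Let $\{u,v\}\in\hat E$ with $|u-v|>1+3\gamma$, and take $w\in W$ within $\gamma$ of $u+(1-\gamma)(u-v)/|u-v|$. Then $d_G(w,u)=1$, while $|w-v|>2$ gives $d_G(w,v)\ge3$. Both distances were queried, so the pair is distinguished. The last round therefore contains only edges and pairs of slack at most $3\gamma$. That is $(1+o(1))|E|$ pairs in total.
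\end{proof}

\section{Conclusion}
For geometric random graphs with polynomial radius, the cost of certainty depends on what is promised. Without a promise it is asymptotically the number of edges, and \simple is optimal up to a constant for every $k$. Under the geometric promise it is $\Theta(n\log^{3/2}n)$, for reconstruction and for verification alike. The reason is that the graph fixes its own embedding locally to within $\Theta(\log^{3/2}(n)/r)$, and no better.

Several questions remain. Algorithm~\ref{alg} searches over realizations, and we have not shown that its query bound can be met in polynomial time. Our proofs use $\log r=\Theta(\log n)$, so they do not cover radii near the connectivity threshold. Lastly, in dimension $d$ a window of angle $\theta$ and width $s$ has volume of order $s\theta^{d-1}$. The outline in Section~\ref{sec:model} then suggests the complexity $\Theta(n\log^{(d+1)/2}n)$ for $d\ge3$, which we leave as a conjecture.

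\end{document}
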